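# Ordinary Nonconvex SGD with Nonnegative Losses

Claude

*Autonomous unpublished manuscript*

### Sharp Dependence on Moment Order and Dimension

**Abstract.** A stochastic gradient that is Lipschitz in $L^p$ can have variance growing quadratically with the distance from initialization. We determine how much of this growth survives when the sample losses are nonnegative. For $p>2$ and every dimension $d\ge2$, the worst-case expected average squared gradient of optimally tuned constant-step SGD has exact order
$$\min\Big\{T^{-1/3},\ (d/\log d)^{\frac{p-2}{2p-1}}\,T^{-\frac{p-1}{2p-1}}\Big\}.$$
The proof rests on a self-bounding inequality for random functions with the sharp dimension factor $d/\log d$. This factor disappears when each loss has a smoothness constant with finite $p$th moment. In unrestricted dimension, predictable stepsizes and selection of the best iterate improve neither rate. For losses with such a smoothness constant we also find the minimax query complexity, $\Theta(\varepsilon^{-\max\{3,\,2p/(p-1)\}})$ for every $p>1$. Thus three moments of the smoothness constant are as good as a uniform bound, and no smaller order is.

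**Keywords:** stochastic gradient descent; nonnegative losses; stochastic Lipschitz continuity; self-bounding inequality; oracle complexity.

## 1. Introduction

Let $F(x)=\mathbb E f(x,Z)$ be a smooth, possibly nonconvex risk, and let $G=\nabla_xf$. Ordinary SGD and its stationarity criterion are
$$x_{t+1}=x_t-\alpha G(x_t,Z_t),\qquad A_T=\frac1T\sum_{t=1}^T\|\nabla F(x_t)\|^2, \tag{1.1}$$
with independent observations $Z_t$. Wu (2026) proves $\mathbb EA_T=O(T^{-1/3})$ when the noise variance grows at most like $\|x-x_1\|^2$. This covers oracles that are Lipschitz in $L^p$. If the noise is instead controlled by the objective gap, the rate becomes $T^{-1/2}$. In that analysis the order $p$ affects the confidence bounds but not the expected rate.

Wu separates the two growth conditions with the loss $1-\cos u+Zuv$, which is unbounded below. Most statistical losses are nonnegative, including Wu's own regression example with unbounded design. We therefore ask: *what is the rate under stochastic Lipschitz continuity when every sample loss is nonnegative?*

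### 1.1 Results and mechanism

Put $d_*=d/\log(ed)\ge1$. For $p>2$ and $\kappa\ge1$, define
$$\theta=\frac{p-2}{p-1},\qquad \mathcal E_T(\kappa)=\min\Big\{T^{-1/3},\ \kappa^{\frac{p-2}{2p-1}}T^{-\frac{p-1}{2p-1}}\Big\}. \tag{1.2}$$
Nonnegativity bounds the second moment by a geometric mean of the two growth laws:
$$\mathbb E\|G(x,Z)\|^2\lesssim 1+\{\kappa F(x)\}^{\theta}\|x-x_1\|^{2(1-\theta)}.$$
Here $\kappa=d_*$ under the two-point $L^p$-Lipschitz condition, and $\kappa=1$ if each loss has a smoothness constant in $L^p$. Theorems 4.1 and 4.2 show that $\mathcal E_T(\kappa)$ is the exact worst-case rate of (1.1).

The exponent therefore moves from $1/3$ to $1/2$ as $p$ increases from $2$ to $\infty$. Under the two-point condition the gain vanishes when $d_*$ reaches $T^{1/3}$. In particular, the dimension-free rate of ordinary SGD on stochastic Lipschitz oracles, which Wu leaves open, is $T^{-1/3}$. Theorem 4.3 proves this for all predictable stepsizes.

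A heuristic explains the exponent when $\kappa=1$. Samples of total probability $q$ may have curvature $q^{-1/p}$, and hence gradient $q^{-1/p}R$ at distance $R$. Nonnegativity forces their loss to be at least of order $q^{-1/p}R^2$. Bounded risk then requires $q^{1-1/p}R^2\lesssim1$, which limits their variance contribution to $R^{2/(p-1)}$.

The same rare samples govern the minimax complexity. Observing them takes $\varepsilon^{-2p/(p-1)}$ queries, which exceeds the familiar variance-reduction cost $\varepsilon^{-3}$ exactly when $p<3$. Theorem 5.1 attains the larger of the two costs, with no logarithmic loss, using an estimator that remembers large gradients longer than small ones.

### 1.2 Relation to existing work

**Self-bounding and variance growth.** The inequality $\|\nabla f\|^2\le2Lf$ for nonnegative $L$-smooth functions is classical (Glaeser, 1963; Srebro et al., 2010). With a common constant $L$ it gives objective-gap growth, as used by Lei et al. (2020) and Khaled and Richtárik (2023). Alacaoglu et al. (2025) compare gap growth with distance growth. Our inequality covers random smoothness constants, and also the two-point condition, under which an individual loss need not be smooth.

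**Variance reduction.** Recursive estimators attain $\varepsilon^{-3}$ under bounded variance and mean-square smoothness (Fang et al., 2018; Cutkosky and Orabona, 2019), and this is optimal (Arjevani et al., 2023). With distance-dependent variance the optimal order is $\varepsilon^{-4}$ (Fazla et al., 2026).

Liu et al. (2023) and Fradin et al. (2025) treat heavy-tailed gradients under a uniform moment bound. Even if our moment bound (3.1) were uniform in $x$, Theorem 4.1 of Fradin et al. would give only $\varepsilon^{-3-1/(p-1)}$ for $p>2$. Our order is smaller for every such $p$. For $p\le2$, the same substitution gives our exponent.

**Lower bounds.** Drori and Shamir (2020) bound SGD from below by storing noise energy in fresh coordinates. Peng et al. (2026) settle the complexity of individually smooth finite sums using weakly biased sign vectors. We adapt both devices to nonnegative losses. Section 7.1 lists the borrowed ingredients.

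**Organization.** Section 2 fixes the assumptions and Section 3 proves the self-bounding inequalities. Section 4 treats ordinary SGD. Sections 5 and 6 give the minimax upper and lower bounds, and Section 7 discusses scope.

## 2. Setup and smoothness assumptions

Write $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$ and $g_t=\nabla F(x_t)$. The positive constants $c,C$ are absolute, while $c_p,C_p$ depend only on $p$. They may change between occurrences.

**Assumption 2.1 (Nonnegative losses).** The map $f:\mathbb R^d\times\mathcal Z\to[0,\infty)$ is jointly measurable and continuously differentiable in $x$. The point $x_1$ is deterministic, and $F(x_1)\le\Delta$.

This assumption holds throughout. For $1<p<\infty$ we consider the two-point condition
$$\|G(x,Z)-G(y,Z)\|_p\le\Lambda\|x-y\|\qquad(x,y\in\mathbb R^d), \tag{S}$$
which is the one used by Wu, and the stronger pathwise condition
$$\|G(x,z)-G(y,z)\|\le L(z)\|x-y\|\quad\text{for all }x,y,z,\qquad\|L(Z)\|_p\le\Lambda. \tag{P}$$
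The SGD results also use a variance bound at one point:
$$G(x_1,Z)\in L^2,\qquad \|G(x_1,Z)-\mathbb EG(x_1,Z)\|_2\le\sigma. \tag{I}$$

Under (P), the descent lemma and nonnegativity give
$$\|G(x,z)\|^2\le2L(z)f(x,z). \tag{2.1}$$
Hence $G(x_1,Z)$ is integrable under either (P) or (I). With (S), Fubini's theorem along segments then shows that $F$ is finite and that $\nabla F=\mathbb EG$ is $\Lambda$-Lipschitz. In particular, $\|\nabla F\|^2\le2\Lambda F$.

**Normalization.** Replacing $f$ by $\Delta^{-1}f(x_1+\sqrt{\Delta/\Lambda}\,x,z)$ divides gradients by $\sqrt{\Lambda\Delta}$ and multiplies stepsizes by $\Lambda$. All proofs therefore take $\Lambda=\Delta=1$ and $x_1=0$. For lower bounds it suffices to construct instances with $\Lambda,\Delta,\sigma\le C$, since dividing the loss by $C$ only rescales gradients and stepsizes.

For $p>2$ and $R,\kappa\ge1$, put
$$v_\kappa(R)=R^2\min\{1,\kappa/R^2\}^{\theta}\ge1.$$
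Since $3-\theta=(2p-1)/(p-1)$,
$$R=\mathcal E_T(\kappa)^{-1/2}\quad\Longrightarrow\quad R\ge1,\qquad R^4v_\kappa(R)=T. \tag{2.2}$$
Finally, fix a smooth nondecreasing function $\Psi$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$.

## 3. Self-bounding inequalities for random losses

Put $r=2p/(p+1)\in(1,2)$. Under (P), inequality (2.1) and Hölder's inequality give
$$\|G(x,Z)\|_r^2\le2\Lambda F(x). \tag{3.1}$$
This argument fails under (S). It follows each loss along its own gradient direction, whereas (S) controls only displacements chosen independently of the sample. We hide the sample-dependent displacement inside a Gaussian perturbation.

**Theorem 3.1 (Stochastic self-bounding).** *Let $p\ge2$. Assume (S) and put $\kappa=d_*$, or assume (P) and put $\kappa=1$. For all $x$ and $t>0$,*
$$\mathbb P\{\|G(x,Z)\|>t\}\le2\Big(\frac{12\kappa\Lambda F(x)}{t^2}\Big)^{r/2}. \tag{3.2}$$

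*Proof.* Under (P), apply Markov's inequality to (3.1). Now assume (S) and fix $x$. Abbreviate $f=f(x,Z)$, $G=G(x,Z)$ and $D(y)=\|G(x+y,Z)-G\|$.

Let $W\sim N(0,I_d)$ be independent of $Z$, and set $Y_h=\{\mathbb E_WD(hW)^2\}^{1/2}$ for $h>0$. Minkowski's inequality in $L^{p/2}$ gives
$$\|Y_h\|_p^2\le\mathbb E_W\|hW\|^2=h^2d.$$
On $\{G\ne0\}$ put $\nu=G/\|G\|$. For $\lambda>0$, integrate the gradient from $x$ to $x+hW$, and then to $x+hW-\lambda h\nu$. The loss at the endpoint is nonnegative, so
$$0\le f+h\langle G,W\rangle-\lambda h\|G\|+h\|W\|\int_0^1D(shW)\,ds+h\int_0^\lambda D(h(W-s\nu))\,ds.$$
For fixed $Z$, the likelihood ratio of $W-s\nu$ with respect to $W$ has second moment $e^{s^2}$. Cauchy–Schwarz therefore gives $\mathbb E_WD(h(W-s\nu))\le e^{s^2/2}Y_h$. Averaging over $W$ yields
$$\|G\|\le\frac f{\lambda h}+X,\qquad X=\frac{\sqrt d}{\lambda}\int_0^1Y_{sh}\,ds+e^{\lambda^2/2}Y_h.$$
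This also holds when $G=0$.

Choose $\lambda^2=\frac12\log(ed)$. From $\lambda^2\le e^{\lambda^2-1}$ we obtain $\lambda e^{\lambda^2/2}\le\sqrt d$. With $a=\lambda h$, it follows that
$$\|X\|_p\le\frac{3hd}{2\lambda}=3d_*a.$$
Thus, for every $a>0$,
$$\mathbb P\{\|G\|>t\}\le\frac{2F(x)}{at}+\Big(\frac{6d_*a}t\Big)^p.$$
Choosing $a$ so that $(6d_*a/t)^{p+1}=12d_*F(x)/t^2$ proves (3.2). If $F(x)=0$, let $a\downarrow0$. ∎

**Corollary 3.2 (Mixed variance growth).** *Assume in addition $p>2$ and (I). In normalized units,*
$$\mathbb E\|G(x,Z)\|^2\le2\sigma^2+4+C_p\min\big\{\|x\|^2,\ (\kappa F(x))^\theta\|x\|^{2(1-\theta)}\big\}. \tag{3.3}$$
*Consequently, for every $R\ge1$,*
$$\mathbb E\|G(x,Z)\|^2\le2\sigma^2+4+C_pv_\kappa(R)\{F(x)+\|x\|^2/R^2\}. \tag{3.4}$$

*Proof.* Let $U=(\|G(x,Z)\|-\|G(0,Z)\|)_+$. Then $\mathbb E\|G(x,Z)\|^2\le2(\sigma^2+2)+2\mathbb EU^2$ and $\|U\|_2\le\|U\|_p\le\|x\|$. Also $U\le\|G(x,Z)\|$. With $b^2=12\kappa F(x)$,
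$$\mathbb P(U>t)\le\min\{2(b/t)^r,(\|x\|/t)^p\}.$$
We may assume $b\|x\|>0$. Since $r<2<p$, splitting the tail integral at $s$ gives
$$\mathbb EU^2\le C_p(b^rs^{2-r}+\|x\|^ps^{2-p}).$$
For $s^{p-r}=\|x\|^p/b^r$, both terms in parentheses equal $b^{2\theta}\|x\|^{2(1-\theta)}$. This proves (3.3). The inequality $F^\theta(\|x\|^2/R^2)^{1-\theta}\le F+\|x\|^2/R^2$ gives (3.4). ∎

## 4. The exact rate of ordinary SGD

Throughout this section $p>2$.

### 4.1 Expected stationarity

**Theorem 4.1 (Upper bound).** *Assume (I), and either (S) with $\kappa=d_*$ or (P) with $\kappa=1$. If $0<\alpha\le c_p/\{\Lambda T\mathcal E_T(\kappa)\}$, then*
$$\mathbb EA_T\le\frac{12\Delta}{\alpha T}+4\Lambda\alpha\sigma^2. \tag{4.1}$$
*A suitable such stepsize gives*
$$\mathbb EA_T\le C_p\Big\{\Lambda\Delta\,\mathcal E_T(\kappa)+\sigma\sqrt{\Lambda\Delta/T}\Big\}. \tag{4.2}$$

*Proof.* Take $R$ from (2.2), put $v=v_\kappa(R)$, and let $c_p\le1$. Then $\alpha\le1$, $\alpha T\le R^2$ and $\alpha^2Tv\le c_p^2$. Define
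$$\xi_t=G(x_t,Z_t)-g_t,\qquad V=\sum_{t\le T}\mathbb E\|\xi_t\|^2,\qquad H=1+\alpha^2V/2.$$
These moments are finite by (3.3) and induction. Expected descent gives, for $t\le T+1$,
$$\mathbb EF(x_t)+\frac\alpha2\sum_{s<t}\mathbb E\|g_s\|^2\le H.$$
Cauchy–Schwarz for the drift and orthogonality for the noise give
$$\mathbb E\|x_t\|^2\le2\alpha^2T\sum_{s\le T}\mathbb E\|g_s\|^2+2\alpha^2V\le4(\alpha T+1)H\le8R^2H.$$
Inserting both bounds into (3.4), we obtain
$$H\le1+\alpha^2T(\sigma^2+2)+\tfrac92C_p\alpha^2Tv\,H.$$
For small $c_p$ the last term is at most $H/2$. Since $\alpha^2T\le1$, we get $H\le6+2\alpha^2T\sigma^2$. Now $\mathbb EA_T\le2H/(\alpha T)$ proves (4.1). For (4.2), take $\alpha=\min\{c_pR^2/T,1/(\sigma\sqrt T)\}$. ∎

For example, Wu's regression loss $\frac12(a^\top x-y)^2+\lambda\sum_j(1-\cos x_j)$ satisfies (P) with $L=\|a\|^2+\lambda$. Under the same moment assumptions with $p=4$, its guarantee improves from $T^{-1/3}$ to $T^{-3/7}$. No lower bound on the design spectrum is used.

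### 4.2 A matching lower bound in dimensions two and above

**Theorem 4.2 (Exact constant-step rate).** *Let $d,T\ge2$ and $0\le\sigma^2\le\Lambda\Delta$. Over the losses on $\mathbb R^d$ satisfying (S) and (I),*
$$\boxed{\ c_p\Lambda\Delta\,\mathcal E_T(d_*)\le\inf_{\alpha>0}\sup_f\mathbb EA_T\le C_p\Lambda\Delta\,\mathcal E_T(d_*).\ }$$
*With (P) in place of (S), the same holds with $\mathcal E_T(1)=T^{-(p-1)/(2p-1)}$.*

*Proof.* The upper bounds follow from (4.2), because $\mathcal E_T(\kappa)\ge T^{-1/2}$.

*Step 1: the loss.* Take $R$ from (2.2) with $\kappa=d_*$, and put $v=v_\kappa(R)$. Set
$$w^2=8p\max\{1,R^2/d_*\},\qquad q=w^{-2p/(p-1)},\qquad M=q^{-1/p}.$$
Then $qM=w^{-2}$ and $qM^2R^2=(8p)^{-\theta}v$.

Write $x=(u,y)\in\mathbb R\times\mathbb R^n$ with $n=d-1$. Let $Z=(B,S)$, where $B$ is Bernoulli$(q)$ and $S$ is independent and uniform on $\{\pm n^{-1/2}\}^n$. Fix a smooth, odd, compactly supported $\varphi$ with $|\varphi|\le1$ and $\varphi(s)=s$ for $|s|\le1/2$. Define
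$$Q=w^2+\|y\|^2,\qquad\zeta=R\langle S,y\rangle/Q,\qquad N=Q\varphi(\zeta),$$
$$f(x,Z)=\tfrac12(u/R-2)^2+\tfrac12\|y\|^2+BM\{Q+\Psi(\|x\|/R)N\}.$$
Since $|N|\le Q$, the loss is nonnegative. Since $N$ is odd in $S$,
$$F(x)=\tfrac12(u/R-2)^2+\tfrac\mu2\|y\|^2+1,\qquad\mu=1+2w^{-2}\in[1,3].$$
Thus $F(0)=3$. The gradient at the origin is noiseless.

*Step 2: stochastic Lipschitz continuity.* Differentiation gives
$$\nabla N=2\varphi(\zeta)y+\varphi'(\zeta)(RS-2\zeta y),$$
$$\nabla^2N=\frac{\varphi''(\zeta)}Q(RS-2\zeta y)^{\otimes2}+2\{\varphi(\zeta)-\zeta\varphi'(\zeta)\}I.$$
Because $|\zeta|\|y\|\le R$ and $R^2/w^2\le d$,
$$|N|\le CR\|y\|,\qquad\|\nabla N\|\le CR,\qquad\|\nabla^2N\|_{\rm op}\le Cd\,\mathbf 1_{\{|\zeta|\ge1/2\}}.$$
For fixed $y$, the inequality $Q\ge2w\|y\|$ and Hoeffding's inequality give
$$\mathbb P(|\zeta|\ge1/2)\le2e^{-nw^2/(2R^2)}\le2(ed)^{-2p}. \tag{4.3}$$
The first two derivatives of $\Psi(\|x\|/R)$ are $O(R^{-1})$ and $O(R^{-2})$, and vanish for $\|x\|\ge R$. Therefore
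$$\|\nabla^2f(x,Z)\|_{\rm op}\le1+CBM\big(1+d\,\mathbf 1_{\{|\zeta|\ge1/2\}}\big).$$
By (4.3) and $\|BM\|_p=1$, the right side has $L^p$ norm at most $C$ for each $x$. Integration along a segment proves (S).

For $d=2$ the same bound proves (P), with $L=C(1+BM)$. After adding unused coordinates, that instance serves for the pathwise class in every dimension.

*Step 3: small steps.* If $\alpha T<R^2$, use instead the deterministic loss $\frac12(u/R-2)^2$. Along the run its gradients have size $(2/R)(1-\alpha/R^2)^{t-1}\ge2/(eR)$. Hence $A_T\ge cR^{-2}$.

*Step 4: large steps.* Suppose $\alpha T\ge R^2$, and use the loss from Step 1. We may assume $\mathbb EA_T\le1/(8R^2)$. Since $\|\nabla F\|\ge1/R$ on $\{\|x\|<R\}$,
$$\sum_{t\le T/2}\mathbb P(\|x_t\|\ge R)\ge\lfloor T/2\rfloor-T/8\ge T/5.$$
When $\|x\|\ge R$, the $y$-gradient is $y+BM(2y+\nabla N)$. The vector $\nabla N$ is centered, and by (4.3) it equals $RS$ with probability at least $1/2$. The variance of the $y$-gradient is therefore at least $qM^2R^2/2\ge c_pv$. Consequently $Y_t=\mathbb E\|y_t\|^2$ satisfies
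$$Y_{t+1}\ge(1-6\alpha)Y_t+c_p\alpha^2v\,\mathbb P(\|x_t\|\ge R),\qquad\sum_{t\le T}Y_t\le T\,\mathbb EA_T.$$
Choose $j\in(T/2,T]$ with $Y_j\le2\mathbb EA_T$, and sum the recursion over $t<j$. This gives
$$c_p\alpha^2vT\le(2+6\alpha T)\,\mathbb EA_T\le8\alpha T\,\mathbb EA_T.$$
By (2.2), $\mathbb EA_T\ge c_p\alpha v\ge c_pR^2v/T=c_pR^{-2}$. ∎

Steps 1 and 2 work for any $R\ge1$. At $x=(R,0)$ the instance has $F\le3$ and variance at least $c_pv_{d_*}(R)$. Thus (3.3) is sharp, including the logarithm in $d_*$.

### 4.3 Predictable stepsizes and the best iterate

Now let $x_{t+1}=x_t-\eta_tG(x_t,Z_t)$, where $\eta_t\ge0$ may depend on $Z_1,\dots,Z_{t-1}$ and on independent randomness.

**Theorem 4.3 (No gain from predictable stepsizes).** *For every $T$ there is a finite-dimensional loss satisfying (P) and (I), with $\sigma^2=\Lambda\Delta$, such that every such stepsize rule has*
$$\mathbb P\Big\{\min_{t\le T}\|g_t\|^2\ge c\Lambda\Delta\,T^{-\frac{p-1}{2p-1}}\Big\}\ge\frac34.$$
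*With (S) in place of (P), the same holds with $T^{-1/3}$.*

*Proof. Step 1: the loss.* Choose parameters as follows.

- For (P), set $\varepsilon^2=T^{-(p-1)/(2p-1)}$, $q=\varepsilon^{2p/(p-1)}$ and $a=\varepsilon/q$.
- For (S), set $\varepsilon^2=T^{-1/3}$, $q=1$ and $a=1/\varepsilon$.

In both cases $q\ge\varepsilon^4$ and $qa^2=T\varepsilon^4$.

The staircase
$$h(s)=\sum_{j\in\mathbb Z}16^{j+1}\Psi\big(|s|/(2\cdot4^j)\big)$$
has a Lipschitz derivative, with $s^2\le h(s)\le Cs^2$ and $|h'(s)|\le C|s|$. Its derivative vanishes when $|s|\in[4^j,2\cdot4^j]$. Hence at least one of $h'(s)$ and $h'(2s)$ is zero for every $s$.

Take an integer $m\ge4T^2+\varepsilon^{-2p}$ and write $x=(u,y,y')\in\mathbb R^{1+2m}$. Fix a smooth, compactly supported $\chi\ge0$ with $\chi(s)=1-s$ for $|s|\le1/2$. Put
$$H=26+\sum_{i\le m}\{h(y_i)+h(y_i')\},\qquad F_0=H\chi(\varepsilon u/H).$$
With $s=\varepsilon u/H$, almost everywhere
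$$\nabla^2F_0=\frac{\chi''(s)}H(\varepsilon\nabla u-s\nabla H)^{\otimes2}+\{\chi(s)-s\chi'(s)\}\nabla^2H.$$
This is bounded because $\|\nabla H\|^2\le CH$. Since $\nabla F_0$ is locally Lipschitz, it is $C$-Lipschitz.

Let $B$, $S$ and $I$ be independent: a Bernoulli$(q)$ variable, a symmetric sign, and a uniform index in $\{1,\dots,m\}$. With $\ell=y_I+2y_I'$, define
$$f=F_0+1+S\sin\ell+\frac Bq\{1+S\,\Psi(\varepsilon u)\sin(qa\ell)\}\ge0.$$
Then $F=F_0+2$, $F(0)=28$, and the noise at the origin has norm $\sqrt5$.

In the first case the last term has Hessian norm at most $CB\varepsilon^2/q$. This has $L^p$ norm $C$, so (P) holds. In the second case its Hessian maps a fixed vector $z=(z_0,(z_i),(z_i'))$ to one of norm at most $C\|z\|+C\varepsilon^{-2}|z_I+2z_I'|$. The $L^p$ norm of this bound is at most $C(1+\varepsilon^{-2}m^{-1/p})\|z\|$, so (S) holds.

*Step 2: an energy balance.* Put
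$$\bar u_t=\varepsilon\sum_{s<t}\eta_s,\qquad b_t=1+B_ta\Psi(\varepsilon\bar u_t),\qquad D_t=\varepsilon^2\eta_t-\tfrac12\eta_t^2b_t^2.$$
We claim that, with probability at least $7/8$,
$$\sum_{s\le t}D_s\le13\qquad\text{for all }t\le T. \tag{4.4}$$
Steps with $\eta_t\ge2\varepsilon^2$ have $D_t\le0$. Smaller steps taken while $\varepsilon\bar u_t<1/2$ contribute at most $1/2+2\varepsilon^4\le3$ in total.

The remaining indices form a predictable set $\mathcal J$. For $t\in\mathcal J$ we have $b_t^2\ge B_ta^2$. Conditioning on the past and using $1-e^{-x}\ge\frac12\min\{1,x\}$ gives
$$\log\mathbb E_{t-1}e^{D_t/4}\le\frac{\varepsilon^2\eta_t}4-\frac q2\min\Big\{1,\frac{a^2\eta_t^2}8\Big\}\le\frac1{4T}.$$
Indeed, if the minimum is $1$, the middle expression is at most $(\varepsilon^4-q)/2\le0$. Otherwise, maximizing the quadratic gives $\varepsilon^4/(4qa^2)=1/(4T)$.

By Ville's inequality for nonnegative supermartingales, some partial sum over $\mathcal J$ exceeds $10$ with probability at most $e^{-9/4}<1/8$. This proves (4.4).

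*Step 3: the trajectory.* With probability at least $3/4$, (4.4) holds and $I_1,\dots,I_T$ are distinct. On this event we show by induction that
$$u_t=\bar u_t,\qquad H(x_t)\ge26+\sum_{s<t}\eta_s^2b_s^2.$$
These relations and (4.4) imply $0\le\varepsilon u_t\le H(x_t)/2$, so $\partial_uF(x_t)=-\varepsilon$.

The pair with index $I_t$ is still zero, so the noise has no $u$-component and $u_{t+1}=\bar u_{t+1}$. The update moves that pair to $-\eta_tS_tb_t(1,2)$. One of its coordinates is a critical point of $h$. That coordinate stays fixed for the rest of the run and contributes at least $\eta_t^2b_t^2$ to $H$. This completes the induction, and $\|g_t\|\ge\varepsilon$ for all $t\le T$. ∎

## 5. Variance reduction with magnitude-dependent memory

We now allow general algorithms. A query specifies a point and a sample, either new or previously used, and returns the loss and its gradient.

**Theorem 5.1 (Minimax upper bound).** *Assume (P) with $p>1$. There is an algorithm using at most $3T$ gradient queries whose output satisfies*
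$$\mathbb E\|\nabla F(\widehat x)\|\le C\sqrt{\Lambda\Delta}\;T^{-\min\{\frac13,\frac{p-1}{2p}\}}.$$
*Condition (I) is not required.*

### 5.1 The estimator

By monotonicity of $L^p$ norms, we may assume $p\le3$. In normalized units, set
$$\tau=T^{1/r},\qquad\varepsilon=\tau/T=T^{-\frac{p-1}{2p}},\qquad\gamma=2-r=r/p,\qquad J=\lceil\log_2\tau\rceil.$$
Direct calculation gives
$$\tau^{1-r}=\varepsilon,\qquad\tau^\gamma/T=\varepsilon^2,\qquad\tau^{\gamma(3-p)-2}=\varepsilon^4,\qquad T\tau^{-p}=\varepsilon^p. \tag{5.1}$$
Let $\Pi_s$ be the projection onto the centered ball of radius $s$. Define layers and forgetting rates by
$$\psi_0=\Pi_1,\qquad\psi_j=\Pi_{2^j}-\Pi_{2^{j-1}}\quad(1\le j\le J),\qquad\beta_j=\varepsilon^22^{-\gamma j}.$$
Initialize $\widehat g_1^{\,j}$ as the average of $\psi_j(G(x_1,Z_i'))$ over $T$ independent samples $Z_i'$. For $t\ge2$, draw a fresh $Z_t$ and put
$$\widehat g_t^{\,j}=\psi_j(G(x_t,Z_t))+(1-\beta_j)\big\{\widehat g_{t-1}^{\,j}-\psi_j(G(x_{t-1},Z_t))\big\}.$$
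For $t\ge1$, update
$$\widehat g_t=\sum_{j=0}^J\widehat g_t^{\,j},\qquad x_{t+1}=x_t-\eta\frac{\widehat g_t}{\|\widehat g_t\|},\qquad\eta=c_0/\tau,$$
with $0/0=0$. The absolute constant $c_0\le1$ is chosen below. The output is uniform on $x_1,\dots,x_T$.

An observation of age $k$ enters through the map $\Phi_k=\sum_j(1-\beta_j)^k\psi_j$.

**Lemma 5.2 (Total influence of one observation).** *For $a,b\in\mathbb R^d$, put $w=\min\{2\tau,1+2\|a\|+2\|b\|\}$. Each $\Phi_k$ is $1$-Lipschitz, and*
$$\sum_{k\ge0}\|\Phi_k(a)-\Phi_k(b)\|^2\le\varepsilon^{-2}w^\gamma\|a-b\|^2,\qquad\sum_{k\ge0}\|\Phi_k(b)-\Phi_{k+1}(b)\|^2\le16\varepsilon^2w^r.$$

*Proof.* Let $i$ be the least index in $\{0,\dots,J\}$ with $2^i\ge\max\{\|a\|,\|b\|\}$, or $i=J$ if there is none. Then $2^i\le w$, and the layers above $i$ vanish at $a$ and $b$.

The map $\sum_{j\le i}(1-\beta_j)^k\psi_j$ is radial. Its profile starts at zero and has slopes in $[0,(1-\beta_i)^k]$, so the map is $(1-\beta_i)^k$-Lipschitz. This proves the Lipschitz assertion. Since $\sum_k(1-\beta_i)^{2k}\le1/\beta_i$, it also proves the first bound.

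For the second bound, write $\Phi_k(b)-\Phi_{k+1}(b)=\sum_{j\le i}\beta_j(1-\beta_j)^k\psi_j(b)$. By Minkowski's inequality, the $\ell^2$ norm of this sequence is at most
$$\sum_{j\le i}\sqrt{\beta_j}\,2^j=\varepsilon\sum_{j\le i}2^{jr/2}\le4\varepsilon w^{r/2}.\qquad∎$$

### 5.2 Proof of Theorem 5.1

We prove $\mathbb EF(x_t)\le2$ by induction. Suppose it holds for $t\le n$, where $n\le T$.

*Step 1: decomposition of the error.* Put $a_s=G(x_s,Z_s)$ and $b_s=G(x_{s-1},Z_s)$, and let $w_s$ be the corresponding quantity in Lemma 5.2. By (3.1) and Jensen's inequality, a fresh gradient at any $x_s$ with $s\le n$ has $L^r$ norm at most $2$. Hence $\mathbb Ew_s^r\le C$ for $2\le s\le n$.

Unrolling the recursion gives
$$\widehat g_t=\frac1T\sum_i\Phi_{t-1}(G(x_1,Z_i'))+\sum_{s=2}^t\{\Phi_{t-s}(a_s)-\Phi_{t-s}(b_s)\}+\sum_{s=2}^t(\Phi_{t-s}-\Phi_{t-s+1})(b_s).$$
The conditional means of the summands telescope to $\mathbb E_Z\Pi_{2^J}G(x_t,Z)$. Let $K_t,M_t,N_t$ be the three sums after conditional centering. For fixed $t$, each is a sum of martingale differences, and
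$$\widehat g_t-g_t=K_t+M_t+N_t+\{\mathbb E_Z\Pi_{2^J}G(x_t,Z)-g_t\}.$$

*Step 2: moment bounds.* Let $t\le n$. By (5.1), the last term has expected norm at most $4\tau^{1-r}=4\varepsilon$. Since $\|\Phi_k(g)\|\le\min\{\|g\|,2\tau\}$,
$$\mathbb E\|K_t\|^2\le C\tau^\gamma/T=C\varepsilon^2.$$
For the other two terms, use orthogonality, exchange the sums over $s$ and $t$, and apply Lemma 5.2:
$$\sum_{t\le n}\mathbb E\|N_t\|^2\le CT\varepsilon^2,\qquad\sum_{t\le n}\mathbb E\|M_t\|^2\le\frac{\eta^2}{\varepsilon^2}\sum_{s=2}^n\mathbb E\{L(Z_s)^2w_s^\gamma\}.$$
If $2\le p\le3$, Hölder's inequality and $\gamma p=r$ give
$$\mathbb E\{L(Z_s)^2w_s^\gamma\}\le(2\tau)^{\gamma(3-p)}\|L\|_p^2(\mathbb Ew_s^r)^{(p-2)/p}\le C\tau^{\gamma(3-p)}.$$
By (5.1), $\sum_{t\le n}\mathbb E\|M_t\|^2\le CT\varepsilon^2$.

If $p<2$, we use the Hilbert-space von Bahr–Esseen inequality, $\mathbb E\|\sum X_s\|^p\le C\sum\mathbb E\|X_s\|^p$ for martingale differences. Since $\Phi_k$ is $1$-Lipschitz, it gives $\mathbb E\|M_t\|^p\le CT\eta^p\le C\varepsilon^p$.

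In both cases,
$$\sum_{t\le n}\mathbb E\|\widehat g_t-g_t\|\le C_0T\varepsilon,$$
with an absolute constant $C_0$ that does not depend on $c_0\le1$.

*Step 3: descent.* Smoothness of $F$ gives
$$F(x_{t+1})\le F(x_t)-\eta\|g_t\|+2\eta\|\widehat g_t-g_t\|+\eta^2/2.$$
We have $\eta\le\varepsilon$ and $\eta T\varepsilon=c_0$. With $c_0=1/(2C_0+1)$, summation yields
$$\mathbb EF(x_{n+1})+\eta\sum_{t\le n}\mathbb E\|g_t\|\le1+c_0(2C_0+1)=2.$$
This closes the induction. At $n=T$ it gives $\mathbb E\|\nabla F(\widehat x)\|\le2/(\eta T)=2\varepsilon/c_0$. ∎

## 6. Oracle lower bounds and the third-moment threshold

**Theorem 6.1 (Minimax rate).** *Let $p>1$. Take the infimum over randomized algorithms making $T$ queries, and the supremum over losses of any finite dimension satisfying (P). Then, with absolute implied constants,*
$$\boxed{\ \inf\sup\ \mathbb E\|\nabla F(\widehat x)\|\asymp\sqrt{\Lambda\Delta}\;T^{-\min\{\frac13,\frac{p-1}{2p}\}}.\ }$$
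*The conclusion is unchanged if (I) is imposed with $\sigma^2=\Lambda\Delta$.*

*Proof.* The upper bound follows from Theorem 5.1. For $T<3$, return $x_1$. We prove the two lower bounds separately.

*Step 1: a rare quadratic.* Put $q=1/(2T)$, $\mu=q^{1-1/p}$ and $R=\mu^{-1/2}$. With $B$ Bernoulli$(q)$, consider the scalar losses
$$f_i(x,B)=\frac\mu2(x-2R)^2+i\,\frac{B\mu}{2q}x^2,\qquad i=0,1.$$
Both have $F_i(0)=2$, $\|L\|_p\le2$, and no gradient noise at the origin. For every $x$,
$$|F_0'(x)|+|F_1'(x)|=\mu|x-2R|+2\mu|x-R|\ge\sqrt\mu.$$
With probability at least $1/2$, the first $T$ samples all have $B=0$. Coupled runs then return the same point. One of the two expected errors is therefore at least $\sqrt\mu/4\ge cT^{-(p-1)/(2p)}$.

*Step 2: a chain with bounded loss fluctuations.* Put $\delta=T^{-1/3}/64$, $n=\lfloor T^{2/3}\rfloor$ and $N=\lceil4T^{1/3}\rceil$. Then $Nn\ge T+1$ and $n\delta^2\le2^{-12}$.

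For a large $m$, draw $\omega_1,\dots,\omega_N$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Given these vectors, a sample $Z=(Z^1,\dots,Z^N)$ has independent coordinates in $\{\pm m^{-1/2}\}$, with $\mathbb EZ^j=\delta\omega_j$.

For $x=(x^1,\dots,x^N)\in\mathbb R^{Nm}$, set $a_0=1$ and
$$\pi_j=\frac{x^j}{\sqrt{1+\|x^j\|^2}},\qquad a_j=\langle\omega_j,\pi_j\rangle,\qquad\Theta_j=1-\Psi\Big(64\sum_{i\ge j}(a_i-\tfrac18)_+^2\Big).$$
With $b_*=1+2\max\Psi'$ and $\lambda=1/(4b_*)$, define
$$F=2+\delta\sum_{j=1}^N\{2-\Psi(a_{j-1})(1+a_j)\}+\frac{\delta\lambda}2\|x\|^2,$$
$$f=F-\sum_{j=1}^N\Psi(a_{j-1})\,\Theta_j\,\langle Z^j-\delta\omega_j,\pi_j\rangle.$$
Then $\mathbb Ef=F\ge2$ and $F(0)\le3$.

The closed support of the $j$th noise term lies in $\{a_{j-1}\ge1/4\}\cap\{a_i<1/4\text{ for all }i\ge j\}$. These sets are disjoint, and each term has absolute value at most $2$. Hence $f\ge0$.

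The map $x\mapsto(a_j)_j$ has a bounded, Lipschitz, block-diagonal Jacobian. The factor $\Theta_j$ varies only where its sum of squares is bounded. Each noise term therefore has a bounded, $C$-Lipschitz gradient. At most two terms are involved at any pair of points, so their sum has the same properties. The Hessian of $F$ is block tridiagonal with bounded blocks. Thus (P) and (I) hold with $L(Z)\le C$ and $\sigma\le C$.

*Step 3: an unfinished chain has a large gradient.* Suppose $a_N<1/2$, and let $j$ be the first index with $a_j<1/2$. Put $s=\sqrt{1+\|x^j\|^2}$. For some $b\in[1,b_*]$,
$$z:=\delta^{-1}\nabla_{x^j}F=-\frac bs(\omega_j-a_j\pi_j)+\lambda s\pi_j.$$
If $s^2\le1/\lambda$, consider $\langle z,\omega_j\rangle=-b(1-a_j^2)/s+\lambda sa_j$. This is at most $-1/(4s)$ when $a_j\ge0$. When $a_j<0$ it is at most $-s^{-3}$, because $1-a_j^2\ge s^{-2}$.

If $s^2>1/\lambda$, then
$$\langle z,\pi_j\rangle=-ba_js^{-3}+\lambda(s-s^{-1})\ge\sqrt\lambda/2.$$
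In all cases $\|\nabla F(x)\|\ge\lambda^{3/2}\delta$.

*Step 4: each link costs $n$ queries.* On the open set $O_k=\{a_i<1/8\text{ for all }i\ge k\}$, the links above $k$ vanish and $\Theta_k=1$. The two terms of link $k$ combine to
$$-\Psi(a_{k-1})\{\delta+\langle Z^k,\pi_k\rangle\}.$$
Define $f^{(k)}$ on the whole space by making these replacements and restricting the sums in the earlier $\Theta_j$ to $i<k$. Then $f^{(k)}=f$ on $O_k$, and $f^{(k)}$ involves only $\omega_1,\dots,\omega_{k-1}$ and $Z^1,\dots,Z^k$.

Count the output as query $T+1$. Simulate the algorithm, answering queries $(k-1)n+1,\dots,kn$ with $f^{(k)}$. Call these queries stage $k$.

Condition on the algorithm's seed and on all data in blocks below $k$. No block-$k$ sample has been consulted before stage $k$, so these vectors can be drawn in order of first use. Each stage-$k$ query is then a function of $n$ vectors that are iid given $\omega_k$.

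Given those vectors, the coordinates of $\omega_k$ are independent, with means
$$\bar\omega_l=m^{-1/2}\tanh(K_l\operatorname{artanh}\delta),$$
where $K_l$ is the sum of the $n$ observed signs in coordinate $l$. Since $\mathbb EK_l^2\le n+n^2\delta^2\le2n$ and $\operatorname{artanh}\delta\le2\delta$, we have $\mathbb E\|\bar\omega\|^2\le2^{-9}$. By the law of large numbers, $\|\bar\omega\|\le1/16$ with probability tending to one as $m\to\infty$.

At a stage-$k$ query, $a_k$ has conditional mean at most $\|\bar\omega\|$ and conditional variance at most $1/m$. For $i>k$, the vector $\omega_i$ is independent of the query, so $\mathbb Ea_i^2\le1/m$. By Chebyshev's inequality and a finite union bound, for large $m$ there is an event of probability at least $1/2$ on which every query of every stage $k$ lies in $O_k$.

On that event the simulation agrees with the true run, and the output has $a_N<1/8$. Step 3 gives expected error at least $\lambda^{3/2}\delta/2$, averaged over $\omega$. Some fixed $\omega$ therefore has expected error at least $cT^{-1/3}$. ∎

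## 7. Discussion and scope

For nonnegative losses under (P), each increase in $p>2$ improves ordinary SGD, whose complexity is $\Theta(\varepsilon^{-4-2/(p-1)})$. Optimal methods stop improving at $p=3$. The conditions (S) and (P) are interchangeable in a distance-growth analysis, but they give different dimension-free exponents once nonnegativity is imposed.

**Scope.** The parameter $\Delta$ bounds the initial risk $F(x_1)$, which may exceed $F(x_1)-\inf F$. Losses with an integrable infimum are covered after subtracting that infimum. All rates are worst-case at a fixed horizon, and the hard instances depend on $T$. Theorem 4.2 concerns constant steps in a prescribed dimension, whereas Theorems 4.3 and 6.1 allow the dimension to grow. The algorithms are tuned using the class parameters.

**Further directions.** We have not determined the minimax complexity under (S) as a function of $d$. Nagaev-type confidence bounds under the mixed growth law (3.3) are also not proved here.

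### 7.1 Acknowledgment of borrowed ingredients

The proof of Theorem 4.1 extends the descent–displacement argument of Wu (2026). The fresh-coordinate device in Theorem 4.3 is due to Drori and Shamir (2020).

Each layer in Section 5 follows the recursion of Cutkosky and Orabona (2019), and the normalized descent step follows Cutkosky and Mehta (2020). Treating scales separately is in the spirit of multilevel Monte Carlo (Giles, 2008).

Steps 2–4 of Theorem 6.1 adapt the construction of Peng et al. (2026), which uses the radial map of Carmon et al. (2020). We add a noise gate in the style of Arjevani et al. (2023) to keep the losses nonnegative. No separate originality is claimed for that $\varepsilon^{-3}$ bound.
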